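# The High-SNR Sum Capacity-Distortion Tradeoff of Connected Gaussian Broadcast Channels with Noisy Echoes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends private messages to $K$ receivers over a real Gaussian multi-antenna broadcast channel whose matrix is fixed, known and of full column rank. From strictly causal echoes it senses a radar target and the additive states (noise and interference) at the receivers. The states may be correlated across receivers, and the echo that reveals them may be any linear Gaussian observation. We determine the largest sum rate, at any target distortion above the minimum, up to a term that vanishes as the signal-to-noise ratio grows. We assume that the channel is connected, meaning that the receivers do not split into two groups with linearly independent row spaces. This assumption can be dropped when the state estimates are uncorrelated across receivers.

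The answer is the capacity of fully cooperating receivers in a modified channel: the sensed part of the states keeps its true correlation, and the sensing errors are correlated in the least favorable way. For example, with single antennas, unit gains, and independent states of variance $\sigma^2$ sensed separately with distortion $D$, the effective noise variance is $D+(\sigma^2-D)/K$. For connected channels we also give a multi-letter formula for stationary Gaussian states with vanishing autocovariance.

## I. Introduction

A transmitter that also acts as a radar can use its echoes in two ways: to estimate its environment, and as feedback for communication. Ahmadipour, Kobayashi, Wigger and Caire [1] modeled the echoes as generalized feedback and found the capacity-distortion tradeoff for one receiver and for physically degraded broadcast channels (BCs). In both cases feedback does not increase the rates [2], so the two tasks interact only through the input distribution. For general BCs feedback does help [3], [4], and [1] gives inner and outer bounds. The rate constraints of its outer bound do not depend on the echo. This leaves open how much rate a noisy echo provides, and how that gain is related to the accuracy of sensing.

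For Gaussian BCs, answers are known at the two extremes of echo quality. Without feedback, the sum capacity equals Sato's bound [11], in which the receivers cooperate against the worst noise correlation [12]–[15]. With noiseless feedback, one transmit antenna and two receivers whose noises are not fully correlated, Gastpar, Lapidoth, Steinberg and Wigger [5] showed that the sum capacity approaches that of cooperating receivers at high signal-to-noise ratio (SNR). Linear schemes for more receivers are given in [6].

Less is known for noisy feedback. The two-receiver pre-log is found in [5], achievable regions are given in [7], [8], and [9], [10] give conditions under which noisy feedback enlarges the two-receiver capacity region. To our knowledge, the constant term of the high-SNR sum capacity was unknown even for two identical receivers with independent noises and noisy feedback links.

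We determine this constant for any number of receivers and antennas, under the connectivity assumption above. The converse applies Sato's argument only to the part of the states that the transmitter cannot sense. Related modifications of the noise appear in the converses of [9], [10]. The main work is to attain this bound with receivers that do not cooperate.

The idea is as follows. Cooperating receivers would estimate the input by a sum $\sum_kA_kY_k$, of which each receiver can form one term. At high SNR this sum is needed only for the least significant digits of the input. We make these digits the modulo sum of $K$ independent data symbols. After sensing, the transmitter hands out $K$ *masks* that add up to zero and turn each receiver's term into a noisy copy of its own symbol. Linear dependences among the rows of the channel matrix let it deliver the $K$ masks at the price of $K-1$. A duality argument shows that the best division of the remaining noise matches the worst correlation of the sensing errors.

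Sending update information after the echo goes back to [3], [7]. We also use modulo sums in the spirit of Körner and Marton [16], integer precoding as in reverse compute-and-forward [17], dithered quantization [18], and Marton coding [19].

### A. Contributions

1. Theorem 1 gives the high-SNR sum capacity-distortion tradeoff for i.i.d. Gaussian states, when the channel is connected or the state estimates are uncorrelated across receivers. It is the sum of a waveform term and an echo term.
2. Corollary 1 makes the echo term explicit for single antennas, as a function of the sensing distortions and the covariance of the estimates.
3. Proposition 1 and Lemma 3 show that, on connected channels, the same rate is achievable for non-Gaussian i.i.d. states with finite second moments.
4. Theorem 2 treats connected channels whose Gaussian states have memory, a direction raised in [1]. The target remains i.i.d.

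### B. Organization

Section II treats memoryless states and gives examples. Section III treats states with memory, and Section IV concludes. The longer proofs are in the appendices.

### C. Notation

Logarithms are natural, and $[a:b]=\{a,\dots,b\}$. We write $\mathsf H(\cdot)$ for entropy, $h(\cdot)$ for differential entropy, $|v|$ for the Euclidean norm, and $\|v\|_\Sigma^2=v^{\mathsf T}\Sigma^{-1}v$. Floors and modulo reductions act entrywise.

## II. Memoryless States

### A. System Model

The transmitter has $M$ antennas and Receiver $k\in[1:K]$ has $r_k$ antennas. At time $i$, Receiver $k$ observes

$$Y_{k,i}=\sqrt P\,H_kX_i+S_{k,i}.\tag{1}$$

The matrices $H_k$ are nonzero and known to all terminals. Stacking them gives a matrix $H$, assumed to have rank $M$. The state $S_k$ includes the receiver noise and is unknown to the receivers, as allowed by [1, Remark 3]. We write $S$ and $Y$ for the stacked vectors.

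The echo $Z_i=(Z_i',Z_i'')$ has two parts. The first is

$$Z_i'=\sqrt P\,H_0X_i+F_i,\tag{2}$$

where $H_0$ is known and the pairs $(S_i,F_i)$ are i.i.d., zero-mean and jointly Gaussian with arbitrary covariance. This covers noisy output feedback, feedback from only some receivers, and superimposed echoes. The transmitter knows $X_i$, so it learns $F_i$.

The second part comes from a target with i.i.d. state $S_{0,i}$. It is drawn from a memoryless channel $P_{Z''|S_0X}$. The target states and the randomness of this channel are independent of the process $(S_i,F_i)$.

A code of length $n$ maps independent uniform messages $W=(W_1,\dots,W_K)$ of rates $R_1,\dots,R_K$, together with $Z^{i-1}$, to $X_i$. Receiver $k$ decodes $W_k$ from $Y_k^n$, and the transmitter estimates $S_0^n$ from $(X^n,Z^n)$.

**Definition 1.** The *sum capacity-distortion tradeoff* $\mathsf C(P,D_0)$ is the supremum of $\sum_kR_k$ over sequences of codes with vanishing error probability and

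$$\limsup_{n}\frac1n\sum_{i=1}^n\mathbb E|X_i|^2\le1,\qquad \limsup_n\frac1n\sum_{i=1}^n\mathbb E|S_{0,i}-\hat S_{0,i}|^2\le D_0 .$$

Define

$$\hat S=\mathbb E[S\mid F],\quad \tilde S=S-\hat S,\quad \Phi=\operatorname{Cov}(\hat S),\quad D_k=\operatorname{Cov}(\tilde S_k).\tag{3}$$

Let $c(x)$ be the minimum mean squared error in estimating $S_0$ from $Z''$ when the input is $x$. We assume throughout that $c$ is bounded and uniformly continuous.

**Lemma 1.** *For every code, the smallest target distortion is $\frac1n\sum_i\mathbb E\,c(X_i)$. The transmitter's best estimate of $S_{k,i}$ is $\hat S_{k,i}$, with error covariance $D_k$.*

*Proof.* As in [1, Lemma 1], this follows from the Markov chains $S_{0,i}-(X_i,Z_i'')-(X^n,Z^n)$ and $S^n-F^n-(X^n,Z^n)$. ∎

Thus $D_k$ is the sensing distortion of the $k$-th state. It is a scalar when $r_k=1$.

### B. Capacity-Distortion Tradeoff

The waveform enters through

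$$h^*(D_0,\beta)=\sup\{h(X):\ \mathbb E\,c(X)\le D_0,\ \mathbb E|X|^2\le\beta\}.$$

Write $h^*(D_0)=h^*(D_0,1)$ and $D_{\min}=\inf\{\mathbb E\,c(X):\mathbb E|X|^2\le1\}$.

**Lemma 2.** *Let $D_0>D_{\min}$. Then $h^*$ is finite and continuous near $(D_0,1)$. The value $h^*(D_0)$ is approached by bounded random vectors that satisfy both constraints strictly.*

*Proof.* The function $h^*$ is concave and is bounded above by the Gaussian entropy. Take an input that nearly attains $D_{\min}$, shrink it slightly, and add a little independent uniform noise. The result has finite entropy and meets both constraints strictly. So $h^*$ is finite near $(D_0,1)$, and hence continuous there. For the last claim, take a nearly optimal input for slightly tighter constraints and condition it on a large ball. ∎

**Definition 2.** Let $\mathcal G$ be the set of positive semidefinite matrices with diagonal blocks $D_1,\dots,D_K$. The *effective noise* is

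$$\Delta=\max_{\Gamma\in\mathcal G}\ \min_{A:\,AH=I}\ \det\big(A(\Phi+\Gamma)A^{\mathsf T}\big).\tag{4}$$

Fix a left inverse $A_0$ of $H$. The left inverses of $H$ are exactly the matrices $A_0+C(I-HA_0)$, with $C$ arbitrary. Hence, for any zero-mean Gaussian vector $S'$,

$$\min_{A:\,AH=I}\det\operatorname{Cov}(AS')=\det\operatorname{Cov}\big(A_0S'\mid (I-HA_0)S'\big).\tag{5}$$

The maximum in (4) exists because $\mathcal G$ is compact and the inner minimum is upper semicontinuous. If $\operatorname{Cov}(S)$ is nonsingular, the choice $\Gamma=\operatorname{Cov}(\tilde S)$ shows that $\Delta>0$.

**Definition 3.** A *split* is a partition of the receivers into two nonempty groups whose row spaces in $H$ intersect only in $0$. The channel is *connected* if it has no split.

We can now state the main result.

**Theorem 1.** *Let $D_0>D_{\min}$. Suppose that the channel is connected or, more generally, that for every split the estimates $\hat S_k$ of one group are uncorrelated with those of the other. Then*

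$$\lim_{P\to\infty}\Big[\mathsf C(P,D_0)-\frac M2\log P\Big]=h^*(D_0)-\frac12\log\big((2\pi e)^M\Delta\big),\tag{6}$$

*where the limit is $+\infty$ if $\Delta=0$. In particular, if $\Delta>0$, the sum capacity without a target constraint is*

$$\frac M2\log\frac PM-\frac12\log\Delta+o(1).$$

*Proof.* See Appendix A for the converse and Appendix C for achievability. ∎

The hypothesis on splits holds in each of the following cases:

- $M=1$.
- $\sum_kr_k>M$ and every $M$ rows of $H$ are independent. This covers almost every $H$ of these dimensions.
- $F=(F_1,\dots,F_K)$ and the pairs $(S_k,F_k)$ are independent across $k$, for any $H$.

Achievability rests on the next two statements. Write a left inverse of $H$ in blocks as $A=(A_1,\dots,A_K)$. For positive definite $M\times M$ matrices $\Sigma_1,\dots,\Sigma_K$ with sum $\Sigma$, put

$$\tau=\mathbb E\|A\hat S\|_\Sigma^2+\sum_k\mathbb E\|A_k\tilde S_k\|^2_{\Sigma_k},\qquad \mathcal L=\log\det\Sigma+\tau-M.\tag{7}$$

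**Proposition 1.** *Let the channel be connected and $D_0>D_{\min}$. Let $(S_i,F_i)$ be i.i.d. but not necessarily Gaussian, with $S$ of zero mean and finite second moments. For every choice of $A,\Sigma_1,\dots,\Sigma_K$,*

$$\liminf_{P\to\infty}\Big[\mathsf C(P,D_0)-\frac M2\log P\Big]\ge h^*(D_0)-\frac M2\log(2\pi e)-\frac{\mathcal L}2 .$$

*Proof.* See Appendix C. ∎

**Lemma 3.** *For every real $\lambda>\log\Delta$ there is a choice of $A,\Sigma_1,\dots,\Sigma_K$ with $\mathcal L<\lambda$.*

*Proof.* See Appendix B. ∎

**Corollary 1.** *If all terminals have one antenna, so that $H$ is a column vector, then (6) holds with*

$$\Delta=\min_{a:\,a^{\mathsf T}H=1}\Big\{a^{\mathsf T}\Phi a+\Big(\sum_k|a_k|\sqrt{D_k}\Big)^2\Big\}.\tag{8}$$

*Proof.* The objective in (4) is now convex in $a$ and affine in $\Gamma$, so the maximum and minimum can be exchanged [22]. By Cauchy–Schwarz, $a^{\mathsf T}\Gamma a\le(\sum_k|a_k|\sqrt{D_k})^2$. Equality holds for $\Gamma=vv^{\mathsf T}$, where $v_k=\pm\sqrt{D_k}$ has the sign of $a_k$. ∎

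**Remark 1.** The encoder in Proposition 1 uses the echo only through the optimal estimate $\hat S$ of Lemma 1. In (6), sensing the target costs rate through the waveform, as in [1]. Sensing the states provides a gain that does not depend on $D_0$.

**Remark 2.** The hypothesis on splits cannot be removed. Take $M=K=2$, $H=I$, unit-variance states with correlation $0<|\rho|<1$, noiseless feedback and no target. The single-receiver bounds give a sum capacity of at most $\log(1+P/2)$. Formula (6) would exceed this by $-\frac12\log(1-\rho^2)$ in the limit.

### C. Examples

There are two natural baselines. If the encoder ignores the echo, then $\Phi=0$ and (4) is the high-SNR form of Sato's bound [12]–[15]. If the receivers cooperate and $\operatorname{Cov}(S)$ is nonsingular, the effective noise is $1/\det(H^{\mathsf T}\operatorname{Cov}(S)^{-1}H)$. This corresponds to the sum-rate constraint in [1, Theorem 3]. By Theorem 1, noiseless feedback attains it on every connected channel.

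*1) Example 1: Symmetric receivers.* Let the receivers have one antenna each and independent states of variance $\sigma^2$. Each output is fed back with independent noise of variance $\sigma_{\rm fb}^2$, so that $D_k=D=\sigma^2\sigma_{\rm fb}^2/(\sigma^2+\sigma^2_{\rm fb})$. Let $H$ have unit-norm rows and $H^{\mathsf T}H=(K/M)I$. Then

$$\Delta^{1/M}=D+\frac MK(\sigma^2-D).\tag{9}$$

For the lower bound, take $\Gamma=DHH^{\mathsf T}$ and use $AA^{\mathsf T}\succeq(H^{\mathsf T}H)^{-1}$. For the upper bound, take $A=(M/K)H^{\mathsf T}$. Then $\operatorname{tr}(A\Gamma A^{\mathsf T})\le MD$ for every $\Gamma\in\mathcal G$, and the arithmetic-geometric mean inequality applies.

So the sensed part of the noise is reduced by the factor $M/K$, and the unsensed part remains. For $M=1$, $K=10$ and $D=\sigma^2/10$, the echo is worth $7.2$ dB, compared with $10$ dB for cooperation. For large $K$ the effective noise variance approaches the sensing distortion itself.

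*2) Example 2: Two unequal receivers.* Let $M=1$ and $H_1=H_2=1$. Let $(S_1,F_1)$ and $(S_2,F_2)$ be independent, with state variances $0<\sigma_1^2\le\sigma_2^2$. The off-diagonal entry $\gamma$ of $\Phi+\Gamma$ ranges over $|\gamma|\le\sqrt{D_1D_2}$.

The inner minimum in (4) never exceeds $\sigma_1^2$, and it equals $\sigma_1^2$ at $\gamma=\sigma_1^2$. For smaller $\gamma$ it is the increasing function $(\sigma_1^2\sigma_2^2-\gamma^2)/(\sigma_1^2+\sigma_2^2-2\gamma)$. Therefore

$$\Delta=\begin{cases}\dfrac{\sigma_1^2\sigma_2^2-D_1D_2}{\sigma_1^2+\sigma_2^2-2\sqrt{D_1D_2}},&\sqrt{D_1D_2}<\sigma_1^2,\\[2ex]\sigma_1^2,&\text{otherwise.}\end{cases}$$

The echo increases the high-SNR sum capacity exactly when the geometric mean of the two distortions is below the smaller state variance.

*3) Example 3: A Gaussian target.* Take $M=1$ in Example 1 and add the echo $Z''=S_0X+N''$. Here $S_0\sim\mathcal N(0,1)$ and $N''\sim\mathcal N(0,\sigma_0^2)$ with $\sigma_0^2>0$, as in the Gaussian example of [1]. Then $c(x)=\sigma_0^2/(\sigma_0^2+x^2)$, and Jensen's inequality gives $D_{\min}=\sigma_0^2/(\sigma_0^2+1)$. For $D_0>D_{\min}$,

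$$\mathsf C(P,D_0)=\frac12\log\frac{P}{D+(\sigma^2-D)/K}-\Big[\frac12\log(2\pi e)-h^*(D_0)\Big]+o(1).$$

The bracket is the price of shaping the waveform for the target.

## III. States with Memory

### A. System Model

Keep the model of Section II, but let $(S_i,F_i)$ be a zero-mean stationary Gaussian process whose autocovariance tends to zero. The target remains i.i.d.

Stack $T$ consecutive channel uses in time order, so that the channel matrix is $I_T\otimes H$. Apply (3) to the block $(S^T,F^T)$. This gives the smoothed estimate $\hat S^T=\mathbb E[S^T\mid F^T]$ and the error covariances $D_k^{(T)}$. Let $\mathcal G_T$ be the set of positive semidefinite matrices whose principal submatrix for Receiver $k$ is $D_k^{(T)}$, for every $k$.

The transmitter can now also predict the states and partly cancel them in advance. Call a linear map $\Theta$ from $F^T$ to $(\mathbb R^M)^T$ *strictly causal* if its output at time $i$ depends only on $F^{i-1}$.

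### B. Capacity-Distortion Tradeoff

Define

$$\Delta_T=\max_{\Gamma\in\mathcal G_T}\ \inf_{A,\Theta}\ \det\Big(\operatorname{Cov}(A\hat S^T+\Theta F^T)+A\Gamma A^{\mathsf T}\Big),\qquad\Delta_\infty=\inf_{T\ge1}\Delta_T^{1/T}.\tag{10}$$

Here $A$ ranges over all left inverses of $I_T\otimes H$, and $\Theta$ over the strictly causal maps. The role of $\Theta$ resembles that of the feedback matrix of Cover and Pombra [21].

**Theorem 2.** *For the stationary model above, if the channel is connected and $D_0>D_{\min}$, then (6) holds with $\Delta_\infty$ in place of $\Delta$.*

*Proof.* See Appendices A and D. ∎

### C. Example 4: Many Receivers

Let $M=1$ and $H_k=1$. Let the state processes be independent across receivers, with a common continuous positive spectral density $s(f)$. Each output is fed back with independent white noise of variance $\sigma_{\rm fb}^2>0$. Let $D^{(T)}$ and $\Phi^{(T)}$ be the error and estimate covariances of one receiver.

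Making all $K$ errors equal gives $\Delta_T\ge\det D^{(T)}$. Averaging the outputs with $\Theta=0$ gives $\Delta_T\le\det(D^{(T)}+\Phi^{(T)}/K)$. The sequence $\log\det D^{(T)}$ is subadditive, because $h(S_1^T\mid F_1^T)$ is. Szegő's theorem therefore yields

$$\lim_{K\to\infty}\log\Delta_\infty=\int_0^1\log\frac{s(f)\,\sigma_{\rm fb}^2}{s(f)+\sigma_{\rm fb}^2}\,df .$$

The effective noise thus tends to the geometric mean of the error spectrum of the noncausal Wiener smoother, although the echo is strictly causal.

## IV. Conclusion

We determined the high-SNR sum capacity-distortion tradeoff of connected Gaussian BCs with additive states and noisy echoes. In this regime the receivers gain from the sensed part of the states as if they cooperated, while the sensing errors act with their least favorable correlation. The results are asymptotic and concern the sum rate. We have not determined the full capacity-distortion region or the capacity at finite SNR, and we have not treated fading states.

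## Appendix A: Converse for Theorems 1 and 2

We may assume $\Delta>0$, respectively $\Delta_\infty>0$. Fix a sequence of codes as in Definition 1. Let $\hat S^n=\mathbb E[S^n\mid F^n]$ and $\tilde S^n=S^n-\hat S^n$.

Let $\tilde S'^n$ be zero-mean Gaussian and independent of everything else. For Theorem 1, take it i.i.d. with the covariance $\Gamma$ that attains (4). For Theorem 2, give it the covariance that attains $\Delta_n$. Put

$$S_i'=\hat S_i+\tilde S_i',\qquad Y_i'=\sqrt P\,HX_i+S_i' .$$

The pair $(W,X^i)$ is generated from $F^{i-1}$ and from randomness independent of $(S^n,F^n,\tilde S'^n)$. By Gaussianity, $\tilde S^n$ is independent of $F^n$, and hence of $(W,X^n,\hat S^n)$. Since $\tilde S_k'^n$ and $\tilde S_k^n$ have the same law, so do $(W,Y_k'^n)$ and $(W,Y_k^n)$. Every decoder therefore keeps its error probability when applied to $Y_k'^n$. The union bound and Fano's inequality give

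$$n\sum_kR_k\le I(W;Y'^n)+o(n).$$

Let $N_i=A_0S_i'$ and $\Xi_i=(I-HA_0)S_i'$. The output $Y_i'$ is equivalent to $(\sqrt PX_i+N_i,\Xi_i)$, and $\Xi^n$ is independent of $W$. The chain rule and the fact that conditioning reduces entropy give

$$\begin{aligned}I(W;Y'^n)&\le\sum_ih(\sqrt PX_i+N_i)-\sum_ih(N_i\mid W,X^i,\Xi^n,N^{i-1},F^{i-1})\\&=\sum_ih(\sqrt PX_i+N_i)-\sum_ih(N_i\mid\Xi^n,N^{i-1},F^{i-1}).\end{aligned}\tag{11}$$

The equality uses the Markov chain $(W,X^i)-F^{i-1}-S'^n$.

For Theorem 1, each term of the last sum equals $h(N_i\mid\Xi_i)$, which is $\frac12\log((2\pi e)^M\Delta)$ by (5).

For Theorem 2, consider the innovations $N_i-\mathbb E[N_i\mid\Xi^n,N^{i-1},F^{i-1}]$. They are independent. Stacked, they have the form $L_0(AS'^n+\Theta F^n)$, where $L_0$ is lower triangular with unit diagonal and $(A,\Theta)$ is admissible in (10). The last sum in (11) is therefore at least

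$$\tfrac12\log\big((2\pi e)^{nM}\Delta_n\big)\ge\tfrac n2\log\big((2\pi e)^M\Delta_\infty\big).$$

It remains to bound the first sum. Let $X^\dagger$ be $X_i+N_i/\sqrt P$ at a uniformly random time $i$. By concavity of entropy, the first sum is at most $n[\frac M2\log P+h(X^\dagger)]$.

We have $\mathbb E|S_i'|^2=\mathbb E|S_i|^2$, so $\mathbb E|N_i|^2$ is bounded. Minkowski's inequality, the target part of Lemma 1, and the assumptions on $c$ then give, for large $n$,

$$\mathbb E|X^\dagger|^2\le1+\eta,\qquad\mathbb E\,c(X^\dagger)\le D_0+\eta,$$

where $\eta\to0$ as $P\to\infty$. Hence $h(X^\dagger)\le h^*(D_0+\eta,1+\eta)$, and Lemma 2 completes the proof. ∎

## Appendix B: Proof of Lemma 3

For a left inverse $A$, a matrix $\Sigma\succ0$ and $\Gamma\in\mathcal G$, let

$$\varphi=\log\det\Sigma+\operatorname{tr}\big(\Sigma^{-1}A(\Phi+\Gamma)A^{\mathsf T}\big)-M .$$

Its infimum over $\Sigma$ is $\log\det(A(\Phi+\Gamma)A^{\mathsf T})$. Hence $\max_\Gamma\inf_{A,\Sigma}\varphi=\log\Delta$.

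Write $\Sigma^{-1}=L^{\mathsf T}L$, with $L$ lower triangular with positive diagonal, and put $\bar A=LA$. This maps the pairs $(A,\Sigma)$ bijectively onto the convex set of matrices $\bar A$ for which $\bar AH$ is lower triangular with positive diagonal. In this variable,

$$\varphi=-2\sum_j\log(\bar AH)_{jj}+\operatorname{tr}\big(\bar A(\Phi+\Gamma)\bar A^{\mathsf T}\big)-M .$$

This function is continuous, convex in $\bar A$ and affine in $\Gamma$, and $\mathcal G$ is compact and convex. Sion's minimax theorem [22] lets us exchange the maximum and the infimum. So there are $A$ and $\Sigma$ with

$$\log\det\Sigma+\mathbb E\|A\hat S\|_\Sigma^2+\max_{\Gamma\in\mathcal G}\operatorname{tr}(A^{\mathsf T}\Sigma^{-1}A\,\Gamma)-M<\lambda.\tag{12}$$

The maximum in (12) is a semidefinite program with a strictly feasible dual. By strong duality [23], it equals the infimum of $\sum_k\operatorname{tr}(\Psi_kD_k)$ over block-diagonal matrices

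$$\Psi=\operatorname{diag}(\Psi_1,\dots,\Psi_K)\succ A^{\mathsf T}\Sigma^{-1}A .$$

Choose $\Psi$ so that (12) still holds with $\sum_k\operatorname{tr}(\Psi_kD_k)$ in place of the maximum.

By Schur complements, $\Sigma\succ A\Psi^{-1}A^{\mathsf T}=\sum_kA_k\Psi_k^{-1}A_k^{\mathsf T}$. Set

$$\Sigma_k=A_k\Psi_k^{-1}A_k^{\mathsf T}+\frac1K\big(\Sigma-A\Psi^{-1}A^{\mathsf T}\big).$$

These matrices sum to $\Sigma$ and satisfy $\Sigma_k\succ A_k\Psi_k^{-1}A_k^{\mathsf T}$. By Schur complements again, $A_k^{\mathsf T}\Sigma_k^{-1}A_k\prec\Psi_k$. Thus $\mathbb E\|A_k\tilde S_k\|^2_{\Sigma_k}\le\operatorname{tr}(\Psi_kD_k)$, and $\mathcal L<\lambda$. ∎

## Appendix C: Proof of Proposition 1 and Achievability in Theorem 1

An inner code uses the echo within frames of $m+K-1$ channel uses. It turns the frames into a discrete memoryless BC without feedback, to which we apply Marton coding.

Fix $\varepsilon>0$. By Lemma 2, choose a bounded $X^\circ$ that meets both constraints strictly and has $h(X^\circ)\ge h^*(D_0)-\varepsilon$. We choose the remaining parameters in this order: a small step $\delta$, a large modulus $\ell=p\delta$ with $p$ an integer, a large $m$, and finally $P\to\infty$. Constants in $O(\cdot)$ do not depend on these parameters. Let $\mathbb T=\mathbb R/\ell\mathbb Z$.

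### 1) Preliminaries

*Coordinates.* Choose $M$ independent rows of $H$. Call their antennas *primary*, and let $H_I$ be the matrix they form. Put $\tilde X=\sqrt PH_IX$, and replace $H$, $A$, $\Sigma_k$ by $HH_I^{-1}$, $H_IA$, $H_I\Sigma_kH_I^{\mathsf T}$. Then $Y=H\tilde X+S$ and $AH=I$. The $j$-th primary antenna sees the $j$-th entry of $\tilde X$ plus its state.

This change adds $2\log|\det H_I|$ to $\mathcal L$. With $h^\circ=h(H_IX^\circ)$, it therefore suffices to achieve the sum rate

$$\frac M2\log P+h^\circ-\frac12\log\det(2\pi\Sigma)-\frac\tau2-O(\varepsilon).\tag{13}$$

*A tree of dependences.* A *circuit* is a minimal linearly dependent set of rows of $H$. Consider a partition of the receivers that is not a split, and choose a row basis for each group. The union of the two bases is dependent, so it contains a circuit, and this circuit meets both groups.

Since the channel is connected, we can add the receivers one at a time. After relabeling, each $e\in[2:K]$ has a parent $\pi(e)<e$ and a circuit $\mathcal C_e$ that contains a row $a_e$ of Receiver $e$ and a row $b_e$ of Receiver $\pi(e)$.

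For $f=(f_2,\dots,f_K)$, with $f_1=0$, define

$$(\partial f)_k=f_k-\sum_{e:\,\pi(e)=k}f_e,\qquad k\in[1:K].$$

The map from $f$ to $((\partial f)_2,\dots,(\partial f)_K)$ is triangular with integer entries and unit diagonal. So $\partial$ is a bijection onto the $K$-tuples with zero sum, both over $\mathbb R$ and over $\mathbb T$.

*A quadratic form.* For $f_e\in\mathbb R^M$, a block Cholesky factorization gives matrices $L_e$ and $G_{ej}$ with

$$\sum_{k=1}^K\|(\partial f)_k\|_{\Sigma_k}^2=\sum_{e=2}^K\Big|L_e\Big(f_e-\sum_{2\le j<e}G_{ej}f_j\Big)\Big|^2 .\tag{14}$$

In the coordinates $(\partial f)_2,\dots,(\partial f)_K$, this form has the matrix $\operatorname{diag}(\Sigma_2^{-1},\dots,\Sigma_K^{-1})+\mathbf 1\mathbf 1^{\mathsf T}\otimes\Sigma_1^{-1}$. The matrix determinant lemma gives

$$\prod_e(\det L_e)^2=\frac{\det\Sigma}{\prod_k\det\Sigma_k}.\tag{15}$$

We also need a quantizer whose codewords depend additively on an integer index.

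**Lemma 4.** *Let $L$ be an invertible $M\times M$ matrix. For all large $\ell$, and then all large $m$, there is an integer $q$ with*

$$\frac1m\log q\le M\log\ell+\log|\det L|-\frac M2\log(2\pi e)+\varepsilon\tag{16}$$

*and a rule with the following property. It maps $\omega,g\in\mathbb T^{Mm}$ to an index $\iota\in[0:q-1]$ and a vector $\xi\in(\mathbb R^M)^m$ with $\xi\equiv\omega+\iota g\pmod\ell$. For independent uniform $\omega$ and $g$,*

$$\mathbb E\sum_{i=1}^m|L\xi_i|^2\le m(M+\varepsilon).$$

*Proof.* Let $h_0=\frac M2\log(2\pi e)-\log|\det L|$. Condition $\zeta\sim\mathcal N(0,(L^{\mathsf T}L)^{-1})$ on the cube $[-\ell/2,\ell/2)^M$. For large $\ell$ it has entropy above $h_0-\varepsilon/2$, and $\mathbb E|L\zeta|^2<M+\varepsilon/2$.

Let $\mathcal T$ be the set of $\xi\in[-\ell/2,\ell/2)^{Mm}$ with $\sum_i|L\xi_i|^2\le m(M+\varepsilon/2)$. By the asymptotic equipartition property, its volume is at least $e^{m(h_0-\varepsilon/2)}$ for large $m$. Put $\theta=\operatorname{vol}(\mathcal T)/\ell^{Mm}$ and $q=\lceil m/\theta\rceil$. Then (16) holds for large $m$.

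Multiplication by a nonzero integer preserves the uniform law on a torus. The $q$ points $\omega+\iota g$ are therefore uniform and pairwise independent. By Chebyshev's inequality, all of them miss $\mathcal T$ with probability at most $1/(q\theta)\le1/m$.

Choose the first point in $\mathcal T$. If there is none, take $\iota=0$ and the representative in the cube. This event adds at most $\|L\|^2M\ell^2$ to the expectation, which is below $m\varepsilon/2$ for large $m$. ∎

Let $q_e$ be the integer given by Lemma 4 for $L_e$. In each frame, all terminals share fresh independent uniform elements $\omega_e,g_e\in\mathbb T^{Mm}$, for $e\in[2:K]$. This common randomness is removed in Step 5.

### 2) First phase: data and sensing

For $i\in[1:m]$, the data symbols are as follows, all independent:

- a *coarse symbol* $B_i\in\mathbb Z^M$, distributed as $\lfloor\sqrt PH_IX^\circ/\ell\rfloor$, whose $j$-th entry is meant for the owner of the $j$-th primary antenna;
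- for each Receiver $k$, a *fine symbol* $U_{k,i}$, uniform on $\{0,\delta,\dots,\ell-\delta\}^M$.

The transmitter sends

$$\tilde X_i=\ell B_i+\Big(\sum_kU_{k,i}\bmod\ell\Big).$$

From the echoes it computes $\hat S_i$ and the *ideal masks*

$$\bar V_{k,i}=U_{k,i}+\Sigma_k\Sigma^{-1}A\hat S_i-A_k\big(H_k\tilde X_i+\hat S_{k,i}\big)\pmod\ell.\tag{17}$$

Since $\sum_kA_kH_k=I$ and $\sum_k\Sigma_k=\Sigma$, we have $\sum_k\bar V_{k,i}\equiv\sum_kU_{k,i}-\tilde X_i\equiv0$.

### 3) Second phase: delivery of the masks

This phase has one channel use for each $e\in[2:K]$. Denote the rows of $H$ by $h_j^{\mathsf T}$. Write $\sum_{j\in\mathcal C_e}\gamma_jh_j=0$, with all $\gamma_j\ne0$. Extend $\mathcal C_e\setminus\{b_e\}$ to a set $\mathcal B_e$ of $M$ independent rows, and set $\gamma_j=1$ for the added rows.

Let $\nu=\lfloor\sqrt P/m\rfloor$. Given integers $t_{e,j}\in[0:\nu-1]$ for $j\in\mathcal B_e$, the transmitter sends the unique $\tilde X$ with

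$$\gamma_jh_j^{\mathsf T}\tilde X=m\,t_{e,j},\qquad j\in\mathcal B_e .$$

The physical input $X$ then has norm $O(1)$. The same equation holds for $j=b_e$, with the integer $t_{e,b_e}$ defined by

$$\sum_{j\in\mathcal C_e}t_{e,j}=0.\tag{18}$$

Each of these antennas rounds $\gamma_j/m$ times its output to an estimate $\hat t_{e,j}$. By Chebyshev's inequality, some estimate in the frame is wrong with probability $O(m^{-2})$.

For $j\in\mathcal B_e\setminus\{a_e\}$, the integer $t_{e,j}$ is uniform data for the owner of antenna $j$. The remaining integer is

$$t_{e,a_e}=q_ed_e+\iota_e .$$

Here $d_e$ is uniform data on $[0:\lfloor\nu/q_e\rfloor-1]$ for Receiver $e$, and the index $\iota_e\in[0:q_e-1]$ is chosen below. All data symbols are independent. The mask of Receiver $k$ is

$$V_k=(\partial\omega)_k+\sum_e\ \sum_{j\in\mathcal C_e\text{ owned by }k}t_{e,j}\,g_e\ \in\mathbb T^{Mm}.$$

By (18), the masks sum to zero. Increasing $\iota_e$ by one adds $g_e$ to $V_e$ and subtracts it from $V_{\pi(e)}$. Hence

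$$V-\bar V=\partial\big((z_e+\omega_e+\iota_eg_e)_{e}\big)$$

for some $z$ that the transmitter knows and that depends on neither $\omega$ nor $\iota$.

For $e=2,\dots,K$ in turn, the transmitter applies the rule of Lemma 4 to $(\omega_e',g_e)$, where$$\omega_e'=\omega_e+z_e-\sum_{2\le j<e}G_{ej}f_j\pmod\ell .$$

It obtains $(\iota_e,\xi_e)$ and defines the real vector $f_e=\xi_e+\sum_{2\le j<e}G_{ej}f_j$. The matrices $G_{ej}$ act separately at each time $i$. With $Q=\partial f$, this gives

$$V_k\equiv\bar V_k+Q_k\pmod\ell.\tag{19}$$

Condition on the data, on the first-phase states and echoes, and on $g$. Each $\omega_e'$ is then $\omega_e$ plus a function of the earlier $\omega_j$, so the $\omega'_e$ are independent and uniform. Since $Q$ is a function of $(\omega',g)$, it is independent of the first-phase states and echoes. By (14) and Lemma 4,

$$\mathbb E\sum_{k,i}\|Q_{k,i}\|_{\Sigma_k}^2\le m(K-1)(M+\varepsilon).\tag{20}$$

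### 4) Receivers and entropy bounds

Receiver $k$ computes $\hat V_k$ by using its estimates $\hat t_{e,j}$ in the formula for $V_k$. It then forms

$$\hat U_{k,i}=\delta\big\lfloor(\hat V_{k,i}+A_kY_{k,i})/\delta\big\rfloor\bmod\ell .$$

Each primary antenna estimates its coarse entry by dividing its output by $\ell$ and taking the floor. All integer estimates are clipped to the finite range of the quantity estimated, which cannot increase the errors.

Let $J_k$ be all the data of one frame meant for Receiver $k$, and $\hat J_k$ all of its estimates. The entropy of the floor of a random vector is at least the vector's differential entropy. So, for large $P$,

$$\begin{aligned}\mathsf H(J_1,\dots,J_K)\ge{}&m\Big(h^\circ+\frac M2\log P-M\log\ell\Big)+mKM\log\frac\ell\delta\\&+(K-1)M\log\nu-\sum_e\log q_e-O(1).\end{aligned}\tag{21}$$

We bound $\sum_k\mathsf H(J_k\mid\hat J_k)$ in three parts. Recall that an integer random variable with bounded mean absolute value has bounded entropy, and that its entropy tends to zero with this mean.

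*Second-phase data.* The errors $\hat t_{e,j}-t_{e,j}$ have bounded mean absolute value, and $d_e$ is a function of $t_{e,a_e}$. These data contribute $O(1)$.

*Coarse symbols.* At an antenna with state $s$, the error before clipping is $\lfloor(u+s)/\ell\rfloor$. Here $u$ is uniform on $\{0,\delta,\dots,\ell-\delta\}$ and independent of $s$. Given $s$, the mean absolute error is at most $(|s|+\delta)/\ell$. For large $\ell$ the coarse symbols therefore contribute at most $m\varepsilon$.

*Fine symbols.* By (17) and (19), $V_{k,i}+A_kY_{k,i}\equiv U_{k,i}+E_{k,i}$, where

$$E_{k,i}=\Sigma_k\Sigma^{-1}A\hat S_i+A_k\tilde S_{k,i}+Q_{k,i}.$$

The three terms are mutually orthogonal, because $\hat S$ and $\tilde S$ are uncorrelated with zero mean and $Q$ is independent of both. Also, $\sum_k\|\Sigma_k\Sigma^{-1}v\|^2_{\Sigma_k}=\|v\|_\Sigma^2$ for every $v$. So (7) and (20) give

$$\mathbb E\sum_{k,i}\|E_{k,i}\|^2_{\Sigma_k}\le m\big[\tau+(K-1)(M+\varepsilon)\big].\tag{22}$$

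Unless some $\hat t_{e,j}$ is wrong, $\hat U_{k,i}-U_{k,i}\equiv\delta\lfloor E_{k,i}/\delta\rfloor$. Therefore

$$\mathsf H(U_k^m\mid\hat U_k^m)\le\sum_i\mathsf H(\lfloor E_{k,i}/\delta\rfloor)+\log2+O(m^{-2})\,mM\log p .$$

The last term is $O(1)$ once $m\ge\log p$.

Let $E'_{k,i}$ be $\delta\lfloor E_{k,i}/\delta\rfloor$ plus an independent uniform vector on $[0,\delta)^M$. Comparing its density with that of $\mathcal N(0,\Sigma_k)$ gives

$$\begin{aligned}\mathsf H(\lfloor E_{k,i}/\delta\rfloor)&=h(E_{k,i}')-M\log\delta\\&\le\tfrac12\log\det(2\pi\Sigma_k)+\tfrac12\mathbb E\|E'_{k,i}\|^2_{\Sigma_k}-M\log\delta .\end{aligned}$$

The entries of $E'_{k,i}$ and $E_{k,i}$ differ by at most $\delta$. By Minkowski's inequality and (22), for $\delta$ small enough independently of $\ell$, $m$ and $P$,

$$\begin{aligned}\sum_k\mathsf H(U_k^m\mid\hat U_k^m)\le{}&\frac m2\Big[\sum_k\log\det(2\pi\Sigma_k)+\tau+(K-1)M\Big]\\&-mKM\log\delta+O(m\varepsilon)+O(1).\end{aligned}\tag{23}$$

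Subtract the three contributions from (21), and insert (15) and (16). The terms in $\log\ell$, $\log\delta$ and $\log\det\Sigma_k$ cancel, leaving

$$\begin{aligned}&\mathsf H(J_1,\dots,J_K)-\sum_k\mathsf H(J_k\mid\hat J_k)\\&\quad\ge(m+K-1)\frac M2\log P+m\Big[h^\circ-\frac12\log\det(2\pi\Sigma)-\frac\tau2-O(\varepsilon)\Big]-O(\log m).\end{aligned}\tag{24}$$

### 5) Outer code and constraints

The frames form a memoryless BC from $(J_1,\dots,J_K)$ to $(\hat J_1,\dots,\hat J_K)$, with finite alphabets. On such a channel, Marton coding with successive binning [19], [20] achieves rates arbitrarily close to

$$\big[\mathsf H(J_k\mid J_1,\dots,J_{k-1})-\mathsf H(J_k\mid\hat J_k)\big]^+,\qquad k\in[1:K].$$

Indeed, Receiver $k$ has a random codebook of rate just below $I(J_k;\hat J_k)$, divided into message bins. For $k=1,\dots,K$, the encoder picks from the bin a word jointly typical with the earlier words. A receiver with rate zero decodes nothing, and its word is any jointly typical one. The covering and packing lemmas [20] give the stated rates. If encoding fails, the encoder sends a fixed jointly typical tuple.

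The stated rates add up to at least the left side of (24). Dividing by $m+K-1$ and taking $m$ large gives (13).

Each first-phase input $X_i$ is a function of the data alone, and it can be coupled to lie within $O(\ell/\sqrt P)$ of $X^\circ$. The second-phase inputs have norm $O(1)$ and occupy a fraction $O(1/m)$ of the time. The data are always typical, and $X^\circ$ meets both constraints strictly. So for large $m$ and $P$, the averages of $|X_i|^2$ and $c(X_i)$ meet the constraints for every message, state sequence and value of the common randomness.

Finally, fix a value of the common randomness whose error probability is at most the average. This proves Proposition 1. With Lemma 3, it proves achievability in Theorem 1 for connected channels. ∎

### 6) Channels that are not connected

Join two receivers if some circuit contains a row of each, and consider the components of the resulting graph. By Step 1, each component and its complement form a split. So the row spaces of the components form a direct sum, and $H$ is block diagonal in the coordinates of Step 1. By hypothesis, $\Phi$ is block diagonal with respect to the same components.

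Work in these coordinates, in which $\Delta$ is multiplied by $(\det H_I)^2$. Let $\Delta^{(v)}$ be the effective noise of component $v$. Take $\Gamma$ block diagonal, with the optimal block for each component. Then (5) factorizes, and $\Delta\ge\prod_v\Delta^{(v)}$.

Now run the construction in each component on its own coordinates, with its own tree and its own matrices from Lemma 3. The first phase and the coarse symbols are shared. Each tree edge gets one second-phase channel use, with $\mathcal B_e$ still a set of $M$ independent rows.

The terms of (21) and (23) that involve fine symbols or $q_e$ add over the components. We obtain the bound of Proposition 1 with $\mathcal L$ replaced by the sum of the components' values. By Lemma 3, this sum can be made smaller than any real number above $\log\Delta$. This completes the proof of Theorem 1. ∎

## Appendix D: Achievability in Theorem 2

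Fix $T$ and a real $\lambda>\log\Delta_T$. Apply Appendix B to a block of $T$ channel uses, with $A\hat S^T+\Theta F^T$ in place of $A\hat S$. Left multiplication by the lower triangular matrix $L$ permutes the strictly causal maps. So $\varphi$ is convex in $(\bar A,L\Theta)$ on a convex domain, and the rest of the argument is unchanged. We obtain $A,\Theta,\Sigma_1,\dots,\Sigma_K$ with

$$\log\det\Sigma+\mathbb E\|A\hat S^T+\Theta F^T\|_\Sigma^2+\sum_k\mathbb E\|A_k\tilde S_k^T\|^2_{\Sigma_k}-TM<\lambda.\tag{25}$$

In each block, let the transmitter add $\Theta F^T/\sqrt P$ to its input. This is possible because $\Theta$ is strictly causal. It changes the average power and the average of $c$ by $o(1)$ as $P\to\infty$. By Lemma 2, we can absorb this change by tightening the constraints slightly.

The block is now one use of a connected BC with matrix $I_T\otimes H$ and state $S^T+(I_T\otimes H)\Theta F^T$. Its sensing errors are unchanged, so its value of $\mathcal L$ is the left side of (25).

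Suppose first that different blocks are independent. Apply Proposition 1 to the blocks, with power limit $T$, cost $\sum_ic(x_i)$, and $T$ independent copies of $X^\circ$ as the waveform. Its proof does not depend on the value of the power limit. The resulting sum rate per channel use is at least

$$\frac M2\log P+h^*(D_0)-\frac M2\log(2\pi e)-\frac{\lambda}{2T}-o(1).\tag{26}$$

To remove the independence assumption, fix $P$ and $\eta>0$. Take such a code that spans $n\ge1/\eta$ blocks and has error probability at most $\eta^2$. Interleave $\mu$ copies of it, so that successive blocks of one copy are $\mu$ blocks apart.

As $\mu\to\infty$, the cross-covariances of these $n$ Gaussian blocks vanish. After restricting each block to the support of its law, their joint density converges to the product density. Their law therefore converges in total variation. For large $\mu$, each copy fails with probability at most $2\eta^2$. By Markov's inequality, more than $\eta\mu$ copies fail with probability at most $2\eta$.

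For each receiver, code across the $\mu$ copies so as to correct $\eta\mu$ symbol errors. By the Gilbert–Varshamov bound, this costs at most a fraction $2\eta$ of the rate plus $\log2$ per copy. The input constraints still hold, since the codes of Appendix C meet them for every message and state sequence. Letting $\eta\to0$ shows that (26) is achievable for the stationary process.

Finally, let $\lambda$ decrease to $\log\Delta_T$ and optimize over $T$. ∎

## References

[1] M. Ahmadipour, M. Kobayashi, M. Wigger, and G. Caire, "An information-theoretic approach to joint sensing and communication," arXiv:2107.14264, 2021.

[2] A. El Gamal, "The feedback capacity of degraded broadcast channels," *IEEE Trans. Inf. Theory*, 1978.

[3] G. Dueck, "Partial feedback for two-way and broadcast channels," *Inf. Control*, 1980.

[4] L. H. Ozarow and S. K. Leung-Yan-Cheong, "An achievable region and outer bound for the Gaussian broadcast channel with feedback," *IEEE Trans. Inf. Theory*, 1984.

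[5] M. Gastpar, A. Lapidoth, Y. Steinberg, and M. Wigger, "Coding schemes and asymptotic capacity of the Gaussian broadcast and interference channels with feedback," arXiv:1003.6082.

[6] E. Ardestanizadeh, P. Minero, and M. Franceschetti, "LQG control approach to Gaussian broadcast channels with feedback," arXiv:1102.3214.

[7] O. Shayevitz and M. Wigger, "On the capacity of the discrete memoryless broadcast channel with feedback," arXiv:1012.6012.

[8] R. Venkataramanan and S. S. Pradhan, "An achievable rate region for the broadcast channel with feedback," arXiv:1105.2311.

[9] S. R. B. Pillai and V. M. Prabhakaran, "On the noisy feedback capacity of Gaussian broadcast channels," arXiv:1502.04806.

[10] A. N. Ravi, S. R. B. Pillai, V. Prabhakaran, and M. Wigger, "On the capacity enlargement of Gaussian broadcast channels with passive noisy feedback," arXiv:2009.08765.

[11] H. Sato, "An outer bound to the capacity region of broadcast channels," *IEEE Trans. Inf. Theory*, 1978.

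[12] G. Caire and S. Shamai, "On the achievable throughput of a multiantenna Gaussian broadcast channel," *IEEE Trans. Inf. Theory*, 2003.

[13] S. Vishwanath, N. Jindal, and A. Goldsmith, "Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels," *IEEE Trans. Inf. Theory*, 2003.

[14] P. Viswanath and D. Tse, "Sum capacity of the vector Gaussian broadcast channel and uplink-downlink duality," *IEEE Trans. Inf. Theory*, 2003.

[15] W. Yu and J. M. Cioffi, "Sum capacity of Gaussian vector broadcast channels," *IEEE Trans. Inf. Theory*, 2004.

[16] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, 1979.

[17] S.-N. Hong and G. Caire, "Compute-and-forward strategies for cooperative distributed antenna systems," *IEEE Trans. Inf. Theory*, 2013.

[18] R. Zamir, *Lattice Coding for Signals and Networks*. Cambridge Univ. Press, 2014.

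[19] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, 1979.

[20] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[21] T. M. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, 1989.

[22] M. Sion, "On general minimax theorems," *Pacific J. Math.*, 1958.

[23] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge Univ. Press, 2004.
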